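# A Short Proof of the Bahadur Representation in Hierarchical Semiparametric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Tian, Tang and Chan (2009) stated a Bahadur representation and a normal limit for a kernel-weighted quantile estimator of the fixed effects in a two-level model. We give an elementary proof of both. The responses are independent with uniformly smooth distribution functions, the error quantiles in the objective function are the true ones, and the design is nondegenerate and satisfies a third-moment condition. The proof computes the mean and variance of the score at a fixed point and then applies the subgradient inequality at one point of a finite grid. It needs no maximal inequality, preliminary rate, expansion of the objective function or convexity lemma. The original theorems follow after three amendments: a misprinted exponent is corrected, the bounds in the assumptions (including positivity of the densities) are read uniformly, and the representation is given a nondegeneracy condition weaker than the one already imposed for the normal limit. Counterexamples show that none of the three can be omitted.

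**Keywords** hierarchical models, quantile regression, Bahadur representation, subgradient inequality

**MR(2000) Subject Classification** 62G05, 62G20

## 1 Introduction

Observations often come in groups, such as pupils in schools or repeated scans of one animal. The hierarchical linear model of Lindley and Smith [1] describes the mean of such data, while the regression quantiles of Koenker and Bassett [2] describe a whole conditional distribution. Tian and Chen [3] brought the two together. Tian, Tang and Chan [4] then allowed the first level to be nonparametric. Their main result is a Bahadur representation for the estimated fixed effects, with asymptotic normality as its consequence [4, Theorems 1 and 2].

The argument in [4] linearizes the score uniformly on compact sets, using fourth moments and a multiparameter maximal inequality. Two further imported lemmas show that the score is small at the estimator and that the estimator converges at the right rate.

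The simplest earlier route known to us is the convexity method of Pollard [5] and Hjort and Pollard [6]; see also Knight [7] and Koenker [8, Chapter 4]. It has three steps. The objective function is expanded to second order at a fixed point. The *convexity lemma* makes this expansion uniform on compact sets; it is proved directly in [5], or by a subsequence argument from [9, Theorem 10.8]. An *argmin lemma* then compares the minimizers. Recent treatments such as [10, 11] also pass through uniform convergence. A related line of work uses monotonicity of the score: see Jurečková [12], the uniform linearization results of Brown [13] and Ritov [14], and the account of monotone Z-estimators in [15, Section 13.3.1].

We show that the passage to uniform convergence can be left out. In suitable coordinates, the estimator $\hat t$ and the score $g$ satisfy
$$g(t)^T(\hat t-t)\ge 0\quad\text{for every }t,\qquad g(t)=S-t+o_P(1)\quad\text{for each fixed }t,$$
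where $S=g(0)$. Take a small step from $S$ towards $\hat t$ and round to a point $t$ of a fixed finite grid. By the second relation, $g(t)$ points back towards $S$. By the first, this is possible only if $\hat t$ is close to $S$.

This argument is about as long as the proof of the argmin lemma, and it replaces both that lemma and the convexity lemma. The first step also becomes easier, since we take moments of indicators rather than of increments of the check function.

The ingredients are classical. Testing a solution against the value of a monotone map at other points is Minty's device [16]. Rounding a random point to a grid is familiar from Le Cam's discretized estimators (see [17, Section 5.7]), and a grid also appears in Pollard's proof of the convexity lemma. Our standardization follows [5, 6]. The theorems below could also be obtained by the method of [6, Section 2B], so the contribution is the shorter proof.

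Section 2 recalls the model. Section 3 states the results and derives those of [4], with three amendments. Section 4 shows that the printed statements are false without them. Section 5 concludes, and the proofs are in the Appendix.

## 2 The Models and Estimation

Let $Y_{ij}$ be the response of subject $j=1,\ldots,n_i$ in unit $i=1,\ldots,n$. The level-1 predictors are $X_{ij}\in R^d$, and the level-2 predictors are $(d+1)\times p$ matrices $W_i$. The predictors are regarded as nonrandom. The dimensions $d$ and $p$, the point $x\in R^d$ and the level $\tau\in(0,1)$ are fixed; everything else may depend on $n$. Sums and maxima run over all pairs $(i,j)$, and $|\cdot|$ is the Euclidean norm.

Put $\widetilde X_{ij}=(1,(X_{ij}-x)^T)^T$. After local linearization at $x$, the two levels of the model in [4] are
$$Y_{ij}=\widetilde X_{ij}^T\theta_i+\epsilon_{ij},\qquad \theta_i=W_i\gamma+U_i,$$
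where $\gamma=\gamma_\tau(x)\in R^p$ is the fixed effect. As in the asymptotic analysis of [4], the linearization is treated as exact. Thus
$$Y_{ij}=z_{ij}^T\gamma+\xi_{ij},\qquad z_{ij}=W_i^T\widetilde X_{ij},\qquad \xi_{ij}=\widetilde X_{ij}^TU_i+\epsilon_{ij}.$$
Let $F_{ij}$ be the distribution function of $Y_{ij}$, and let $e_{ij}(\tau)$ be the $\tau$-th quantile of $\xi_{ij}$. Quantiles commute with translations, so
$$q_{ij}:=F_{ij}^{-1}(\tau)=z_{ij}^T\gamma+e_{ij}(\tau).\tag{2.1}$$

Write $\psi_\tau(y)=\tau-I(y<0)$ and $\rho_\tau(y)=y\psi_\tau(y)$. For a kernel $K\ge0$ and a bandwidth matrix $H$ with $\det(H)>0$, set
$$a_n=n\det(H),\qquad K_H(u)=\frac{K(H^{-1}u)}{\det(H)},\qquad w_{ij}=c_nK_H(X_{ij}-x),$$
where $c_n>0$ is any constant. The estimator $\widehat\gamma=\widehat\gamma_\tau(x)$ is any measurable minimizer of
$$R_n(b)=\sum w_{ij}\,\rho_\tau\big(Y_{ij}-z_{ij}^Tb-e_{ij}(\tau)\big),\qquad b\in R^p.\tag{2.2}$$
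This is the estimator (2.5) of [4].

**Remark** The source takes $c_n=1$. The value of $c_n$ does not affect $\widehat\gamma$, its linear approximation or the covariance of that approximation. Leaving it free only makes the assumptions below easier to satisfy. When about $a_n$ observations fall in the kernel window, $c_n=\det(H)$ is the natural choice.

## 3 Asymptotic Results

**Assumption 1** *The $Y_{ij}$ are independent and the $F_{ij}$ are continuous. There are constants $\delta,L_0>0$, not depending on $i,j,n$, such that $F_{ij}$ has an $L_0$-Lipschitz derivative on $[q_{ij}-\delta,q_{ij}+\delta]$.*

Let $f_{ij}=F_{ij}'(q_{ij})$ and
$$\Delta_n=\frac1{a_n}\sum w_{ij}f_{ij}z_{ij}z_{ij}^T,\qquad \Theta_n=\frac1{a_n}\sum w_{ij}^2z_{ij}z_{ij}^T.\tag{3.1}$$

**Assumption 2** *For large $n$ the matrix $\Delta_n$ is invertible, and both $\Delta_n^{-1}$ and $\sigma_n^2:=\operatorname{tr}(\Delta_n^{-1}\Theta_n)$ are bounded.*

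In particular, the $z_{ij}$ with $w_{ij}>0$ span $R^p$. Hence $R_n(b)\to\infty$ as $|b|\to\infty$, and a minimizer exists. The standardized predictors $v_{ij}=(a_n\Delta_n)^{-1/2}z_{ij}$ satisfy
$$\sum w_{ij}f_{ij}v_{ij}v_{ij}^T=I_p,\qquad \sum w_{ij}^2|v_{ij}|^2=\sigma_n^2.\tag{3.2}$$
For $k=1,2,3$, put $\lambda_{n,k}=\sum w_{ij}^k|v_{ij}|^3$.

**Assumption 3** *$\lambda_{n,1}\to0$ and $\lambda_{n,2}\to0$ as $n\to\infty$.*

Let $\eta_{ij}=Y_{ij}-q_{ij}$ and
$$\hat t_n=(a_n\Delta_n)^{1/2}(\widehat\gamma-\gamma),\qquad g_n(t)=\sum w_{ij}\psi_\tau(\eta_{ij}-v_{ij}^Tt)\,v_{ij},\qquad S_n=g_n(0).$$
The representation rests on three lemmas.

**Lemma 1** *If $\Delta_n$ is invertible, then $g_n(t)^T(\hat t_n-t)\ge0$ for every $t\in R^p$.*

**Lemma 2** *Under Assumptions 1–3, $S_n=O_P(1)$, and $g_n(t)=S_n-t+o_P(1)$ for each fixed $t\in R^p$.*

**Lemma 3** *Let $\hat t_n,S_n$ be any random vectors in $R^p$, and $g_n$ any random maps from $R^p$ to $R^p$, for which the conclusions of Lemmas 1 and 2 hold. Then $\hat t_n=S_n+o_P(1)$.*

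**Theorem 1** *Under Assumptions 1–3,*
$$\sqrt{a_n}\,(\widehat\gamma-\gamma)=\frac1{\sqrt{a_n}}\,\Delta_n^{-1}\sum\psi_\tau\big(Y_{ij}-F_{ij}^{-1}(\tau)\big)\,w_{ij}\,W_i^T\widetilde X_{ij}+o_P(1).\tag{3.3}$$

**Theorem 2** *Suppose in addition that $\lambda_{n,3}\to0$, and that $\Delta_n$ and $\Theta_n$ have positive definite limits $\Delta$ and $\Theta$. Then*
$$\sqrt{a_n}\,(\widehat\gamma-\gamma)\xrightarrow{D}N\big(0,\ \tau(1-\tau)\Delta^{-1}\Theta\Delta^{-1}\big).\tag{3.4}$$

We now turn to the hypotheses of [4]. Its first assumption asks for independent responses with positive, absolutely continuous densities whose derivatives are bounded near $q_{ij}$. Read uniformly in $i,j,n$, it gives our Assumption 1 and a constant $f_0>0$ with $f_{ij}\ge f_0$. Its second, fourth and fifth assumptions give, respectively,
$$\max|z_{ij}|=O(n^{-4}),\qquad \sup K<\infty,\qquad a_n\to\infty.\tag{3.5}$$
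We need nothing else from its five assumptions.

**Corollary** (Theorems 1 and 2 of [4], amended) *Suppose that Assumption 1 holds, that $f_{ij}\ge f_0>0$ for all $i,j,n$, and that (3.5) holds.*

(i) *If Assumption 2 holds for some choice of $c_n$, then (3.3) holds.*

(ii) *If $c_n=1$ and $\Delta_n,\Theta_n$ have positive definite limits, then (3.3) and (3.4) hold.*

**Remark** The Corollary amends the printed statements in three ways.

(a) Theorem 1 of [4] defines $\Delta_n$ with the factor $a_n^{-1/2}$. We use $a_n^{-1}$, as does the proof of Lemma 2 in [4].

(b) Theorem 1 of [4] has no nondegeneracy condition. We add Assumption 2, which is weaker than the hypothesis of Theorem 2 there.

(c) The bounds in the assumptions, including positivity of the densities at the quantiles, are taken to be uniform.

**Remark** The rate in (3.5) is far stronger than necessary. The proof of the Corollary uses (3.5) only to obtain $\max|z_{ij}|=o(\sqrt{a_n})$ for (3.3), and additionally $\max w_{ij}|z_{ij}|=o(\sqrt{a_n})$ for (3.4). These conditions may replace (3.5), for any choice of $c_n$.

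The printed rate $O(1/n^4)$ may be a misprint for $O(n^{1/4})$. With that rate, a bounded kernel and $c_n=\det(H)$, both conditions hold when $n\det(H)^2\to\infty$. Example IV shows that the conclusions can fail when $n\det(H)^2=1$.

## 4 Examples

The following examples explain the amendments and play no part in the proofs. In all of them,
$$d=p=c_n=1,\quad x=\gamma=U_i=0,\quad \tau=\tfrac12,\quad H=n^{-1/2},\quad K(u)=(1-|u|)_+,$$
so that $a_n=\sqrt n$.

Each unit $i<n$ has $W_i=0$ and one standard normal response. Unit $n$ has $W_n=(\zeta,0)^T$ and an odd number $N$ of independent responses with a symmetric density $\varphi$. These responses share one design point, chosen so that their weight is a prescribed $w\in(0,\sqrt n\,]$. If $M_N$ is their median, then
$$\widehat\gamma=M_N/\zeta,\qquad \Delta_n=Nw\varphi(0)\zeta^2/a_n,\qquad \Theta_n=Nw^2\zeta^2/a_n.$$
If $F$ is their distribution function, then $P(M_N\le y)=P\{\mathrm{Bin}(N,F(y))>N/2\}$. Therefore, as $N\to\infty$,
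$$\sqrt N\{F(y_N)-\tfrac12\}\to c\quad\text{implies}\quad P(M_N\le y_N)\to\Phi(2c),\tag{4.1}$$
where $\Phi$ is the standard normal distribution function. Examples I–III take $\zeta=n^{-4}$ and satisfy the printed assumptions of [4].

**Example I** (The exponent) Let $\varphi$ be standard normal, $w=n^{1/4}$ and $N\sim n^8$. The printed version of $\Delta_n$, which is $\sqrt{a_n}\Delta_n$ in our notation, tends to $\varphi(0)$, and $\Theta_n\to1$. Each of the printed theorems would then give $\sqrt{a_n}\,\widehat\gamma=O_P(1)$. But by (4.1), $\widehat\gamma$ itself converges in distribution to $N(0,\pi/2)$.

**Example II** (Nondegeneracy) Let $\varphi$ be standard normal and $N=w=1$, and use the corrected definition (3.1). The remainder in (3.3) equals
$$n^{17/4}\{Y_{n1}-\psi_{1/2}(Y_{n1})/\varphi(0)\},$$
which is not bounded in probability.

**Example III** (Uniform positivity) Let $w=n^{-17/4}$ and $N\sim w^{-4}$. For $n\ge2$, choose a smooth, positive, symmetric density with finite variance such that $\varphi(s)=(w^2+s^2)^{1/2}$ on $[-\frac12,\frac12]$. Then $|\varphi'|\le1$ on this interval, and $\Delta_n=\Theta_n=Nw^4\to1$. However, $\sqrt{a_n}\,\widehat\gamma=M_N/w$, and (4.1) gives
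$$P(\sqrt{a_n}\,\widehat\gamma\le t)\to\Phi\Big(2\int_0^t\sqrt{1+s^2}\,ds\Big).$$
This limit is not normal.

**Example IV** (The size of the predictors) Modify Example II by taking $\zeta=n^{1/4}=\sqrt{a_n}$. Now $\Delta_n=\varphi(0)$ and $\Theta_n=1$. The remainder in (3.3) is $Y_{n1}-\psi_{1/2}(Y_{n1})/\varphi(0)$, which does not tend to zero. Moreover, $\sqrt{a_n}\,\widehat\gamma$ has law $N(0,1)$ rather than $N(0,\pi/2)$. So $o(\sqrt{a_n})$ cannot be replaced by $O(\sqrt{a_n})$ in the last Remark.

## 5 Conclusion

Under Assumptions 1–3, the Bahadur representation follows from the subgradient inequality and Chebyshev's inequality at finitely many points. The score is never evaluated at the estimator, so ties and nonunique minimizers need no separate treatment.

Independence enters the proof of Theorem 1 only through two variance calculations in Lemma 2. If only the units are independent and $n_i\le m$ for a fixed $m$, the Cauchy–Schwarz inequality multiplies those two bounds by at most $m$. Theorem 1 therefore also holds when units of bounded size have shared random effects, although the covariance in Theorem 2 then changes in general.

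Like Theorems 1 and 2 of [4], our results concern (2.2) with the true $e_{ij}(\tau)$. We do not treat the estimation of these quantities, which is the subject of Theorem 3 there.

## Appendix

**Proof of Lemma 1** Since $\rho_\tau(y)=\max\{\tau y,(\tau-1)y\}$, we have $\rho_\tau(y)\ge\psi_\tau(y')y$ for all $y,y'$, with equality when $y=y'$. Hence
$$\rho_\tau(y)-\rho_\tau(y')\ge\psi_\tau(y')(y-y').$$
Let $b=\gamma+(a_n\Delta_n)^{-1/2}t$. By (2.1), the residuals in (2.2) are $y'=\eta_{ij}-v_{ij}^Tt$ at $b$ and $y=\eta_{ij}-v_{ij}^T\hat t_n$ at $\widehat\gamma$. Multiplying by $w_{ij}\ge0$ and summing gives
$$0\ge R_n(\widehat\gamma)-R_n(b)\ge g_n(t)^T(t-\hat t_n).\qquad\square$$

**Proof of Lemma 2** The $\psi_\tau(\eta_{ij})$ are independent with mean $0$ and variance $\tau(1-\tau)$. So $E|S_n|^2=\tau(1-\tau)\sigma_n^2$, and $S_n=O_P(1)$.

Put $D_{ij}(s)=F_{ij}(q_{ij}+s)-\tau$. There is a constant $L=L(\delta,L_0)$ such that
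$$|D_{ij}(s)|\le L|s|,\qquad |D_{ij}(s)-f_{ij}s|\le Ls^2\qquad\text{for all }s\in R.\tag{A1}$$
Indeed, Assumption 1 gives $|D_{ij}(s)-f_{ij}s|\le L_0s^2/2$ for $|s|\le\delta$. Taking $s=\delta$ shows that $f_{ij}\le1/\delta+L_0\delta/2$. These two facts give (A1) for $|s|\le\delta$. For $|s|>\delta$, use $|D_{ij}|\le1$ and the bound on $f_{ij}$.

Fix $t$ and let $J_{ij}=I(\eta_{ij}<v_{ij}^Tt)-I(\eta_{ij}<0)$. Up to a nonrandom sign, $J_{ij}$ is an indicator, so
$$EJ_{ij}=D_{ij}(v_{ij}^Tt),\qquad EJ_{ij}^2=|D_{ij}(v_{ij}^Tt)|.$$
By (3.2),
$$r_n(t):=g_n(t)-S_n+t=\sum w_{ij}\,(f_{ij}v_{ij}^Tt-J_{ij})\,v_{ij}.$$
Now (A1) and independence yield
$$|Er_n(t)|\le L|t|^2\lambda_{n,1}\to0,\qquad E|r_n(t)-Er_n(t)|^2\le L|t|\,\lambda_{n,2}\to0.$$
By Chebyshev's inequality, $r_n(t)=o_P(1)$. $\square$

**Proof of Lemma 3** Fix $\varepsilon,M>0$. Choose a finite set $G\subset R^p$ such that every point of norm at most $M+3\varepsilon$ lies within $\varepsilon$ of a point of $G$. Consider the event
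$$A_n=\big\{|S_n|\le M,\ \text{ and }\ |g_n(t)-S_n+t|\le\varepsilon\text{ for all }t\in G\big\}.$$
Because $G$ is finite, $\limsup_nP(A_n^c)\le\limsup_nP(|S_n|>M)$.

On $A_n$, write $\hat t_n-S_n=\ell u$ with $\ell\ge0$ and $|u|=1$, and pick $t\in G$ within $\varepsilon$ of $S_n+3\varepsilon u$. Then
$$|S_n-t|\le4\varepsilon,\qquad |g_n(t)+3\varepsilon u|\le2\varepsilon.$$
The second bound gives $g_n(t)^Tu\le-\varepsilon$ and $|g_n(t)|\le5\varepsilon$. Therefore
$$0\le g_n(t)^T(\hat t_n-t)=\ell\,g_n(t)^Tu+g_n(t)^T(S_n-t)\le-\varepsilon\ell+20\varepsilon^2,$$
that is, $\ell\le20\varepsilon$. It follows that
$$\limsup_nP(|\hat t_n-S_n|>20\varepsilon)\le\limsup_nP(|S_n|>M).$$
The right side tends to $0$ as $M\to\infty$. $\square$

**Proof of Theorem 1** Lemmas 1–3 give $\hat t_n=S_n+o_P(1)$. Multiplying by the bounded matrix $\Delta_n^{-1/2}$ gives (3.3). $\square$

**Proof of Theorem 2** We use Lyapunov's central limit theorem: row sums of independent centered random vectors converge in distribution to $N(0,\Sigma)$ if their covariance matrices tend to $\Sigma$ and the sum of the third absolute moments of the summands tends to $0$.

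For $S_n=\sum w_{ij}\psi_\tau(\eta_{ij})v_{ij}$, that sum of moments is at most $\lambda_{n,3}$, and
$$\operatorname{Cov}(S_n)=\tau(1-\tau)\Delta_n^{-1/2}\Theta_n\Delta_n^{-1/2}\to\tau(1-\tau)\Delta^{-1/2}\Theta\Delta^{-1/2}.$$
Since $\sqrt{a_n}(\widehat\gamma-\gamma)=\Delta_n^{-1/2}S_n+o_P(1)$, Slutsky's theorem gives (3.4). $\square$

**Proof of the Corollary** Assumption 2 holds in both cases, so $|v_{ij}|\le C|z_{ij}|/\sqrt{a_n}$ for a constant $C$. Taking the trace in (3.2) gives $\sum w_{ij}|v_{ij}|^2\le p/f_0$. Hence
$$\lambda_{n,1}\le\frac p{f_0}\max|v_{ij}|,\qquad \lambda_{n,2}\le\sigma_n^2\max|v_{ij}|,\qquad \lambda_{n,3}\le\sigma_n^2\max w_{ij}|v_{ij}|.$$
By (3.5), $\max|v_{ij}|\to0$. So Assumption 3 holds and Theorem 1 applies.

If $c_n=1$, then $w_{ij}\le n\sup K/a_n$, and thus $\max w_{ij}|v_{ij}|=O(n^{-3}a_n^{-3/2})\to0$. So Theorem 2 applies in case (ii). $\square$
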